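\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Price of Unsynchronised Updates in Max-Weight: Which Clocks Are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider max-weight (dual subgradient) control of separable problems in which each of $n$ agents updates its action about once every $\tau$ slots and holds it in between. Treating stale information as an approximate multiplier bounds the error by $O(\alpha\tau)$ at step size $\alpha$. We show that the true price depends on the shape of the distribution of the time between updates. For independent stationary renewal clocks whose mass function decreases fast enough, geometric clocks included, the long-run error is $O(\alpha(1+\tau/n))$, and the term $\tau/n$ is necessary. Actions may be discrete, and no smoothness or strict convexity is required. In particular, one random update per slot has the same order of guarantee as $n$ updates per slot, while round robin can be worse by a factor of order $n$. In the limit of many agents, running at possibly different speeds, we determine up to boundary cases which interval laws of finite variance remove the $\alpha\tau$ term. Every strictly decreasing density removes it. For every law without a nonincreasing density, there are a problem and an initial state for which it remains.
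\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper is about what it costs to let the agents in a max-weight system update their actions at different times. The agents are coupled through queues. An agent that wakes up reads the queues, picks the action of best weight and keeps applying it until it next wakes. Almost all of the traffic entering the queues is therefore the result of old decisions.

Valls and Leith \cite{vl} analyse this situation by regarding an old decision as a fresh response to an approximate multiplier. If no agent sleeps for more than $\tau$ slots, their result gives an error of order $\alpha\tau$, where $\alpha$ is the step size. One of their motivations is efficiency in large problems, but this bound does not show a saving. With one update per slot we have $\tau\ge n$, so the step size must shrink by the same factor $n$ by which the work per slot was reduced.

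We show that the saving is real for some clocks and absent for others, even when the clocks have the same mean. What matters is whether shorter intervals between updates are more likely than longer ones. Our contributions are the following.
\begin{enumerate}
\item For clocks whose mass function decreases in the sense of Definition~\ref{def:dec}, the unmodified algorithm has long-run error $O(\alpha(1+\tau/n))$, with an explicit finite-time bound (Theorem~\ref{th:main}). The term $\tau/n$ cannot be improved (Theorem~\ref{th:lower}). With one random update per slot, accuracy $\delta$ takes $O(1/\delta^2+n/\delta)$ updates in place of $O(n/\delta^2)$. If the hazard rates are also at most $1/\tau$, the actions in force at a typical slot are nearly optimal for large $n$ and $\tau$ and small $\alpha(1+\tau/n)$, with no time averaging (Theorem~\ref{th:inst}).
\item In the limit of many agents, and with different speeds allowed, monotonicity is the right condition. Among interval laws of finite variance, the closure of the set of laws that remove the $\alpha\tau$ term is exactly the set of laws with a nonincreasing density (Theorem~\ref{th:free}). Periodic timers and symmetrically jittered timers fail with just two queues and a single speed.
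\item For large $n$ and $\tau$, most of the improvement survives multiplier errors and communication delays that are small relative to $\tau$. For clocks with hazard rates at most $1/\tau$, an improvement also survives i.i.d.\ arrivals (Section~\ref{sec:robust}).
\end{enumerate}
The upper bounds come from a one-step drift inequality, and the counterexamples from periodic orbits.

\subsection{Related Work}
Max-weight scheduling originates in \cite{te}. We use its drift-plus-penalty form \cite{neely}, which is the dual subgradient method with primal averaging \cite{no}. Asynchronous dual methods are studied in \cite{ll}, and subgradient methods with stale information in \cite{nbb,mbew}. As in \cite{vl}, the admissible step size or the leading error term in these works deteriorates with the delay or the number of workers, when the objective is nonsmooth or the method is a dual one.

Seen from the dual problem, round-robin updating is the incremental aggregated gradient method \cite{bhg} and random updating is the stochastic average gradient method \cite{sag}. These analyses, and that of the dual variant in \cite{zdg}, rely on smoothness, which discrete actions rule out. A sharp practical difference between random and cyclic order in methods of this type is reported in \cite{finito}. Randomised primal--dual methods can be faster as offline solvers \cite{lz}, but they use proximal and extrapolation steps, whereas our multipliers are physical queues.

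Several ideas in our proofs have earlier sources. The optimality gap of the current action is a standard Lyapunov function for best-response dynamics with Poisson clocks \cite{hs}, and underlies the passivity approach of \cite{fs}. Erlang clocks are treated in \cite{kma}, for mean-field pairwise comparison dynamics, where convergence in strictly contractive games is proved under a lower bound on the revision rate. Levin and Nohel \cite{ln} found an energy functional for a scalar delay equation with a convex kernel, and noted the periodic solutions that appear when the kernel is linear. The age distribution of a renewal clock is convex precisely when its interval density is nonincreasing. The squared velocity of projected multipliers serves as a Lyapunov function in \cite{fp}. Counterexamples are built from periodic orbits in \cite{gtd,ks}. We are not aware of an earlier bound of the form in Theorem~\ref{th:main}, or of an earlier characterisation of the clocks for which it is possible.

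\subsection{Notation}
Vectors are bold, $x^{(i)}$ is the $i$'th element of $\vv{x}$, and $\|\cdot\|$ is the Euclidean norm. The operator $[\cdot]^+$ and the relation $\succeq$ act element-wise. We write $\1\{\cdot\}$ for an indicator and $\vv{x}^\diamond_K=K^{-1}\sum_{k=0}^{K-1}\vv{x}_k$ for a time average.

\section{Preliminaries}

\subsection{Convex Optimisation}
Agent $u\in\{1,\dots,n\}$ has a compact action set $D_u$, which may be finite. It has a continuous cost $f_u:D_u\to\R$ and a continuous constraint function $\vv{g}_u:D_u\to\R^m$, with $\|\vv{g}_u\|\le\bar g$. The problem is to choose probability distributions for the actions $x_u\in D_u$ so as to
\begin{align*}
&\text{minimise} && \textstyle\frac1n\sum_u\E f_u(x_u)\\
&\text{subject to} && \textstyle\frac1n\sum_u\E\vv{g}_u(x_u)\preceq\vv{0}.
\end{align*}
Denote the optimal value by $f^\star$. When $D_u$, $f_u$ and $\vv{g}_u$ are convex, this is the ordinary separable convex programme, and by Jensen's inequality the upper bounds below on time averages also hold at the averaged actions.

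Let $L_u(x,\lam)=f_u(x)+\lam^T\vv{g}_u(x)$, $q_u(\lam)=\min_xL_u(x,\lam)$ and $q=\frac1n\sum_uq_u$. Weak duality gives $q(\lam)\le f^\star$ for $\lam\succeq\vv{0}$. We assume that $q(\lam^\star)=f^\star$ for some $\lam^\star\succeq\vv{0}$, as is the case under the Slater condition. The \emph{gap} of action $x$ is
\[
G_u(x,\lam):=L_u(x,\lam)-q_u(\lam)\ge0 .
\]
It is $2\bar g$-Lipschitz in $\lam$.

\subsection{Clocks \& Unsynchronised Updates}
Each agent has a clock, which is a stationary renewal process on the integers. Clocks of different agents are independent. The interval $T_u\in\{1,2,\dots\}$ between rings has mass function $p_u$, finite mean $\tau_u$ and tail $S_u(a)=\Prob(T_u>a)$. The \emph{age} $a_{u,k}\ge0$ is the time from the last ring at or before slot $k$ to slot $k$. By stationarity, $\Prob(a_{u,k}=a)=S_u(a)/\tau_u$.

Let $\F_k$ be the history up to and including slot $k$. Decisions do not anticipate the clocks, so given $\F_k$ clock $u$ rings at slot $k+1$ with probability $\rho_u(a_{u,k})$, where $\rho_u(a)=p_u(a+1)/S_u(a)$ is the \emph{hazard rate}. Note that $\E\rho_u(a_{u,k})=1/\tau_u$.

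The algorithm starts from a fixed $\lam_0\succeq\vv{0}$ and arbitrary $\F_0$-measurable actions with $G_u(x_{u,0},\lam_0)\le\Delta$. At a slot $k\ge1$, an agent whose clock is silent sets $x_{u,k}=x_{u,k-1}$. An agent whose clock rings selects any $x_{u,k}\in D_u$ with
\begin{equation}\label{eq:descent}
G_u(x_{u,k},\lam_k)\le\epsilon .
\end{equation}
The choice $\epsilon=0$ is exact max-weight. Write $f_k$, $\vv{g}_k$ and $G_k$ for the averages over $u$ of $f_u(x_{u,k})$, $\vv{g}_u(x_{u,k})$ and $G_u(x_{u,k},\lam_k)$. The multipliers follow
\begin{equation}\label{eq:queue}
\lam_{k+1}=[\lam_k+\alpha\vv{g}_k]^+ .
\end{equation}
Thus $n\lam_k/\alpha$ is a vector of queues with net input $\sum_u\vv{g}_u(x_{u,k})$.

Fix any $r>\|\lam^\star\|$. We measure performance by
\[
\Err_K:=f^\diamond_K-f^\star+r\|[\vv{g}^\diamond_K]^+\| .
\]
This controls both cost and feasibility, because
\begin{equation}\label{eq:errlow}
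\Err_K-(r-\|\lam^\star\|)\|[\vv{g}^\diamond_K]^+\|\ge f^\diamond_K+\lam^{\star T}\vv{g}^\diamond_K-f^\star\ge0 .
\end{equation}
The next lemma is the standard dual subgradient estimate, see \cite{no,vl}.

\begin{lemma}[Error From Gaps]\label{lem:gap}
On every sample path,
\[
\Err_K\le\frac{(\|\lam_0\|+r)^2}{2\alpha K}+\frac{\alpha\bar g^2}{2}+G^\diamond_K .
\]
\end{lemma}
\begin{IEEEproof}
For $\vv{\nu}\succeq\vv{0}$ we have
$\|\lam_{k+1}-\vv{\nu}\|^2\le\|\lam_k-\vv{\nu}\|^2+2\alpha(\lam_k-\vv{\nu})^T\vv{g}_k+\alpha^2\bar g^2$.
Also $\lam_k^T\vv{g}_k=q(\lam_k)+G_k-f_k\le f^\star+G_k-f_k$. Sum over $k<K$ and take $\vv{\nu}$ of norm at most $r$ with $\vv{\nu}^T\vv{g}^\diamond_K=r\|[\vv{g}^\diamond_K]^+\|$.
\end{IEEEproof}

An action of age $a$ can have a gap of order $\alpha\bar g^2a$, and inserting this into Lemma~\ref{lem:gap} gives the bound $O(\alpha\tau)$. To do better we must show that the closed loop keeps the gaps far below their worst-case size.

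\subsection{Queue Velocity}
Let $\vv{v}_k=(\lam_{k+1}-\lam_k)/\alpha$. It differs from $\vv{g}_k$ only in queues that empty. Each $v_k^{(i)}$ lies between $0$ and $g_k^{(i)}$, so
\[
\Phi_k:=\vv{g}_k^T\vv{v}_k-\tfrac12\|\vv{v}_k\|^2\in[0,\bar g^2/2].
\]
The velocity jumps when a queue empties. The following lemma says that, in spite of this, a certain sum of first differences is of second order.

\begin{lemma}[Queue Velocity]\label{lem:vel}
For integers $k\ge\ell\ge1$,
\[
\vv{g}_k^T(\vv{v}_k-\vv{v}_{k-\ell})\le\Phi_k-\Phi_{k-\ell}+\Big(\sum_{j=k-\ell+1}^k\|\vv{g}_j-\vv{g}_{j-1}\|\Big)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Consider one queue. Write $g,v$ for its values at time $k$ and $g',v'$ for those at time $k-\ell$. Let $o$ be the difference between the largest and smallest of $g_{k-\ell},\dots,g_k$. The contribution of this queue to $\vv{g}_k^T(\vv{v}_k-\vv{v}_{k-\ell})-\Phi_k+\Phi_{k-\ell}$ equals
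\[
\tfrac12v^2-\tfrac12(v'+g-g')^2+\tfrac12(g-g')^2 .
\]
If $v'=g'$, this is at most $o^2/2$ because $|v|\le|g|$. Otherwise $g'<0$ and the queue is empty at time $k-\ell+1$. If no later increment up to time $k$ is positive, then $v=0$. If one is positive, the window contains increments of both signs, so $|v|\le|g|\le o$. In all cases the contribution is at most $o^2$. Finally, $o\le\sum_j|g_j-g_{j-1}|$, and we sum over the queues using Minkowski's inequality.
\end{IEEEproof}

\section{Decreasing Clocks Are Enough}

For ages with $S_u(a)>0$, define
\begin{equation}\label{eq:kappa}
\kappa_u(a):=\frac{p_u(a+1)-p_u(a+2)}{S_u(a)} .
\end{equation}
This equals $\rho_u(a)-(1-\rho_u(a))\rho_u(a+1)$.

\begin{definition}[Decreasing Clocks]\label{def:dec}
Let $\tau,\chi\ge1$. The clocks are \emph{$(\tau,\chi)$-decreasing} if, for every $u$, we have $\tau_u\ge\tau$, $p_u(1)\le1/\tau$, and $\kappa_u(a)\ge1/(\chi\tau^2)$ whenever $S_u(a)>0$.
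\end{definition}

Geometric clocks with mean $\tau$ satisfy this with $\chi=1$. Different agents may have different laws.

The idea of the analysis is to weight the gap of each agent by its hazard rate. While the multipliers move, the weighted gaps change at the same expected rate as that at which updates do work against this motion. Lemma~\ref{lem:vel} shows that the total work is almost a telescoping sum. What is left over is a loss of $\kappa_u$ times the gap in each slot.

To allow $\epsilon>0$ we average the gap over a window of $\ell$ slots. Set $\lam_k=\lam_0$ for $k<0$, and let
\[
\Gamma_{u,k}(x):=\frac1\ell\sum_{j=0}^{\ell-1}G_u(x,\lam_{k-j}).
\]

\begin{lemma}[Dissipation]\label{lem:diss}
Suppose $\tau_u\ge\tau\ge1$ for all $u$. Suppose also that either $\ell=1$ and $\epsilon=0$, or else $\ell\le1+\tau/2$ and $p_u(a)\le1/\tau$ for all $u$ and $a$. Then
\begin{align*}
&\frac1n\sum_u\sum_{k=0}^{K-1}\E\big[\kappa_u(a_{u,k})\Gamma_{u,k+1}(x_{u,k})\big]\\
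&\qquad\le\frac\Delta\tau+2\alpha\bar g^2+K\Big(\frac{3\epsilon}{\tau\ell}+\frac{5\alpha\bar g^2\ell}{\tau^2}+\frac{24\alpha\bar g^2}{n\tau}\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\begin{theorem}[Convergence]\label{th:main}
Let the clocks be $(\tau,\chi)$-decreasing. For any $\alpha>0$, $K\ge1$ and integer $\ell$ with $1\le\ell\le1+\tau/2$, updates \eqref{eq:descent}--\eqref{eq:queue} satisfy $\E G^\diamond_K\le\chi B$, where
\[
B:=\alpha\bar g^2\Big(7\ell+\frac{24\tau}n\Big)+\frac{3\tau\epsilon}\ell+\frac{\tau\Delta+2\alpha\bar g^2\tau^2}K .
\]
Consequently,
\[
\E\Err_K\le\frac{(\|\lam_0\|+r)^2}{2\alpha K}+\frac{\alpha\bar g^2}2+\chi B .
\]
In particular, when $\epsilon=0$,
\begin{equation}\label{eq:limit}
\limsup_{K\to\infty}\E\Err_K\le\chi\alpha\bar g^2\,(8+24\tau/n).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $\|\lam_k-\lam_{k+1-j}\|\le\alpha\bar g\ell$ for $0\le j<\ell$, we have $G_u(x,\lam_k)\le\Gamma_{u,k+1}(x)+2\alpha\bar g^2\ell$. Use $\kappa_u\ge1/(\chi\tau^2)$ in Lemma~\ref{lem:diss} and then apply Lemma~\ref{lem:gap}. For \eqref{eq:limit} take $\ell=1$.
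\end{IEEEproof}

The bounds do not depend on the number of queues, and there is no restriction on the product $\alpha\tau$. Since \eqref{eq:limit} holds for every $r$, it follows from \eqref{eq:errlow} that the expected violation of the constraints by $\vv{g}^\diamond_K$ tends to zero. For $\tau\ge n$ and bounded $\chi$, the order of \eqref{eq:limit} is exact.

\begin{theorem}[Lower Bound]\label{th:lower}
Let the clocks be $(\tau,\chi)$-decreasing and let $\epsilon=0$. For every $n$ and $\alpha$ there is a problem with $\bar g=1$, $m=n$ and four actions per agent such that, from every initial state,
$\liminf_K\E\Err_K\ge\alpha\tau/(320\chi n)$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

With synchronised discrete actions, it is in general only the time average that approaches the optimum. Unsynchronised agents carry out this averaging across the population.

\begin{theorem}[No Averaging]\label{th:inst}
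Let the clocks be $(\tau,\chi)$-decreasing with $\rho_u\le1/\tau$, and let $\epsilon=0$. Put $V^2:=\chi\bar g^2(9/\tau+24/n)$. Then
\begin{align*}
\limsup_K\frac1K\sum_{k<K}\E\|[\vv{g}_k]^+\|^2&\le V^2,\\
\limsup_K\frac1K\sum_{k<K}\E|f_k-f^\star|&\le\chi\alpha\bar g^2\Big(8+\frac{24\tau}n\Big)\\
&\qquad+2\|\lam^\star\|V .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Some Examples}

\subsubsection{Random Order}
Let each agent wake with probability $1/n$ in each slot, so that $\tau=n$ and $\chi=1$. With $\epsilon=0$, the long-run error is at most $32\alpha\bar g^2$. The same holds if exactly one uniformly chosen agent wakes in each slot. Indeed, independence between clocks is used only in \eqref{eq:count} below, and that bound is then immediate.

For finite times, let $R=\|\lam_0\|+r$, $X=2K+n^2$ and $\alpha=R/(\bar g\sqrt X)$. Theorem~\ref{th:main} gives
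\[
\E\Err_K\le\frac{25\bar gR\sqrt X+n\Delta}K=O\Big(\frac{\bar gR}{\sqrt K}+\frac{n(\bar gR+\Delta)}K\Big).
\]
The leading term is that of the synchronised method, which performs $n$ times as many updates.

\subsubsection{Round Robin}
Now let agent $k \bmod n$ wake at slot $k$, with $n\ge2$ and $\epsilon=0$. Take two queues and identify $\R^2$ with $\mathbb C$. Put
\[
\theta=\frac\pi n,\qquad A=\frac{\alpha}{2n\sin^2(\theta/2)},\qquad c=\frac{\alpha n}5 ,
\]
and note that $A\ge2\alpha n/\pi^2>c$. Let $\lam^\star=(A,A)$. Every agent has the actions $j\in\mathbb Z/2n\mathbb Z$, with $\vv{g}=-e^{ij\theta}$ and $f=-\lam^{\star T}\vv{g}$. It also has a null action with $\vv{g}=\vv{0}$ and $f=-c$. The null action is feasible and $q(\lam^\star)=-c$, so $f^\star=-c$.

At $\lam_k=\lam^\star+Ae^{ik\theta}$ the unique best action is $j=k$. If the last $n$ updates chose $k,k-1,\dots,k-n+1$, then
\[
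\alpha\vv{g}_k=-\frac{2\alpha e^{ik\theta}}{n(1-e^{-i\theta})}=A\big(e^{i(k+1)\theta}-e^{ik\theta}\big).
\]
Started on this circle, the system therefore stays on it, and the null action is never used. By \eqref{eq:errlow}, $\Err_K\ge\alpha n/5$ for every $K$. Random order has long-run error at most $32\alpha$ on the same problem.

\subsubsection{Timers With a Deadline}
A hard limit on staleness is compatible with Theorem~\ref{th:main}. If $p_u(a)$ is proportional to $N+1-a$ on $\{1,\dots,N\}$, the clocks are $((N+2)/3,\,9/2)$-decreasing. The bound $O(\alpha N)$ of \cite{vl} then improves to $O(\alpha(1+N/n))$ in expectation.

\section{Which Clocks Are Enough}

We next ask whether the monotonicity in Definition~\ref{def:dec} is needed. Consider the step size $\alpha=1/\tau$, at which the bound $O(\alpha\tau)$ no longer tends to zero. Multiplying the costs, $\lam_0$ and $\alpha$ by a common factor multiplies $\lam_k$ and the error by that factor, so this choice is only a normalisation.

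\begin{definition}[Free Law]\label{def:free}
Let $T>0$ be a random variable with $\E T^2<\infty$. Fix $M\ge1$ and a finite set $\Sigma\subset(0,\infty)$. Let $\mathcal W(n,\tau,H)$ be the supremum of $\E\Err_{\lceil H\tau\rceil}$, with $\alpha=1/\tau$ and $\epsilon=0$, over
\begin{itemize}
\item all problems with $n$ agents and any number of queues, and all initial states, such that $|f_u|$, $\|\vv{g}_u\|$, $\|\lam_0\|$ and $r$ are at most $M$;
\item all clocks with $T_u$ distributed as $\lceil s_u\tau T\rceil$, where $s_u\in\Sigma$.
\end{itemize}
The law of $T$ is \emph{free} if, for every $M$ and $\Sigma$,
\[
\lim_{H\to\infty}\ \limsup_{n,\tau\to\infty}\ \mathcal W(n,\tau,H)=0 .
\]
\end{definition}

\begin{theorem}[Characterisation]\label{th:free}
Let $T>0$ and $\E T^2<\infty$.
\begin{itemize}
\item[(i)] If $T$ has a density that is strictly decreasing on an interval $(0,t_{\max})$, $t_{\max}\le\infty$, and zero beyond it, then its law is free.
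\item[(ii)] If $T$ does not have a nonincreasing density on $(0,\infty)$, then its law is not free. More precisely, there are $M$, $\Sigma$, $m$ and $c>0$ such that $\liminf_{n,\tau\to\infty}\mathcal W(n,\tau,H)\ge c$ for every $H$, even among problems with $m$ queues and finite action sets.
\item[(iii)] If $T$ is symmetric about its mean, the conclusion of (ii) holds with $m=2$ and $\Sigma=\{1\}$.
\end{itemize}
Hence, among laws on $(0,\infty)$ with finite variance, the weak closure of the set of free laws is the set of laws with a nonincreasing density.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Exponential, hyperexponential and finite-variance Lomax laws are free. Erlang laws of order at least two and lognormal laws are not. Nor is the timer that is uniform on $[\frac12,\frac32]$, a common way of breaking synchronisation \cite{fj}. Randomness alone is therefore not enough. The uniform law on $[0,2]$ has a nonincreasing density but fails by (iii), so the word ``strictly'' cannot simply be dropped from (i).

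\section{Delayed Communication \& Stochasticity}\label{sec:robust}

\subsection{Approximate Multipliers}
Suppose that a waking agent minimises $L_u(\cdot,\vv{\mu})$ to within $\epsilon_0$, for some $\vv{\mu}$ with $\|\vv{\mu}-\lam_k\|\le\alpha\sigma_0$. These are the descent and approximate multiplier conditions of \cite[Theorem~3]{vl}, now imposed only at the instants when an agent wakes. They imply \eqref{eq:descent} with $\epsilon=\epsilon_0+2\alpha\bar g\sigma_0$. Taking $\ell=\max\{1,\lceil\sqrt{\tau\eta}\rceil\}$ in Theorem~\ref{th:main} gives the following.

\begin{corollary}
If the clocks are $(\tau,\chi)$-decreasing and $\eta:=\epsilon/(\alpha\bar g^2)\le\tau/4$, then
\[
\limsup_K\E\Err_K\le\chi\alpha\bar g^2\big(8+10\sqrt{\tau\eta}+24\tau/n\big).
\]
\end{corollary}

For example, arbitrary communication delays of at most $d\le\tau/8$ slots give $\eta=2d$, and so add $O(\alpha\sqrt{\tau d})$ to the error.

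\subsection{Queue Arrivals}
Random arrivals do not have bounded cumulative deviations, so they need a separate argument. Let
\[
\vv{\mu}_{k+1}=[\vv{\mu}_k+\alpha(\vv{g}_k+\vv{\xi}_k)]^+,\qquad\vv{\mu}_0=\lam_0 ,
\]
where the $\vv{\xi}_k$ are i.i.d.\ with mean zero and $\E\|\vv{\xi}_k\|^2=\sigma^2$. We assume that $\vv{\xi}_k$ is independent of the clocks and of everything decided up to slot $k$. Waking agents minimise $L_u(\cdot,\vv{\mu}_k)$ exactly.

\begin{theorem}[Random Arrivals]\label{th:noise}
Let the clocks be $(\tau,\chi)$-decreasing with $\rho_u\le1/\tau$. For any integer $\ell$ with $1\le\ell\le1+\tau/2$,
\begin{align*}
&\limsup_K\E\Err_K\le\frac\alpha2(\bar g^2+\sigma^2)\\
&\qquad+\chi\alpha\bar g\Big((7\bar g+3\sigma)\ell+\frac{24\bar g\tau}n+\frac{16\sigma\sqrt m\,\tau}{\sqrt\ell}\Big).
\end{align*}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

For fixed $m$, $\bar g$, $\sigma$ and $\chi$, the choice $\ell=\lceil\tau^{2/3}/2\rceil$ gives an error of $O(\alpha(\tau^{2/3}+\tau/n))$.

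\section{Conclusions}
The mean time between updates does not determine the price of unsynchronised max-weight. With decreasing clocks, the population shares this price, and each agent can update $n$ times less often at no loss in the order of the guarantee. Without a nonincreasing density, the full price can be incurred however large the population is.

Some questions remain. We have not classified the nonincreasing densities that have flat pieces, or the laws that suffice when all agents run at one speed. The failures in Theorem~\ref{th:free} are from particular initial states, with the population limit taken before the horizon grows. We do not claim that the exponents in Section~\ref{sec:robust} are optimal.

\section*{Appendix: Proofs}

\subsection{Decreasing Clocks}

\subsection*{Proof of Lemma \ref{lem:diss}}
Define the $\F_k$-measurable quantities
\begin{align*}
W_k&:=\frac1n\sum_u\rho_u(a_{u,k})\Gamma_{u,k}(x_{u,k}),\\
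\vv{w}_k&:=(\lam_{k+1}-\lam_{k+1-\ell})/\ell .
\end{align*}

\emph{Step 1: the agents.} Fix $u$, drop it from the notation, and write $x=x_{u,k}$ and $a=a_{u,k}$. Suppose that the clock rings at slot $k+1$ and the agent selects $y$. Then
\begin{align*}
&\ell\,(\vv{g}(y)-\vv{g}(x))^T\vv{w}_k=G(y,\lam_{k+1})-G(y,\lam_{k+1-\ell})\\
&\hspace{3cm}-G(x,\lam_{k+1})+G(x,\lam_{k+1-\ell}).
\end{align*}
The first term on the right is at most $\epsilon$ and the second is nonpositive. Therefore
\[
(\vv{g}(y)-\vv{g}(x))^T\vv{w}_k\le\epsilon/\ell+\Gamma_k(x)-\Gamma_{k+1}(x).
\]
In this event the agent's new term in $W_{k+1}$ is $\rho(0)\Gamma_{k+1}(y)$, and by the Lipschitz property
\begin{equation}\label{eq:reset}
\Gamma_{k+1}(y)\le\epsilon+\frac{2\bar g}\ell\sum_{j=0}^{\ell-1}\|\lam_{k+1}-\lam_{k+1-j}\|=:Z_k .
\end{equation}
If the clock is silent, the new term is $\rho(a+1)\Gamma_{k+1}(x)$.

Given $\F_k$, the expected contribution of this agent to $n[W_{k+1}-W_k+(\vv{g}_{k+1}-\vv{g}_k)^T\vv{w}_k]$ is thus at most
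\begin{align*}
&\rho(a)\big[\epsilon/\ell+\Gamma_k(x)-\Gamma_{k+1}(x)+\rho(0)Z_k\big]\\
&\qquad+(1-\rho(a))\rho(a+1)\Gamma_{k+1}(x)-\rho(a)\Gamma_k(x)\\
&=-\kappa(a)\Gamma_{k+1}(x)+\rho(a)\big[\epsilon/\ell+\rho(0)Z_k\big].
\end{align*}
We have $Z_k\le\epsilon+\alpha\bar g^2(\ell-1)$. Under either hypothesis of the lemma, $\rho(0)Z_k\le(\epsilon+\alpha\bar g^2\ell)/\tau$. Also $\E\rho(a)\le1/\tau$, $1/\tau\le3/(2\ell)$, $\E W_0\le\Delta/\tau$ and $W_K\ge0$. Summing over $k<K$, the left side of the lemma is at most
\begin{equation}\label{eq:agents}
\frac\Delta\tau+K\Big(\frac{3\epsilon}{\tau\ell}+\frac{\alpha\bar g^2\ell}{\tau^2}\Big)-\E\sum_{k<K}(\vv{g}_{k+1}-\vv{g}_k)^T\vv{w}_k .
\end{equation}

\emph{Step 2: the queues.} Put $\vv{v}_k=\vv{0}$ and $\Phi_k=0$ for $k<0$. Then $\vv{w}_{-1}=\vv{0}$ and $\vv{w}_k-\vv{w}_{k-1}=\alpha(\vv{v}_k-\vv{v}_{k-\ell})/\ell$. Summation by parts gives
\begin{align*}
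&-\sum_{k<K}(\vv{g}_{k+1}-\vv{g}_k)^T\vv{w}_k\\
&\qquad=\frac\alpha\ell\sum_{k=0}^K\vv{g}_k^T(\vv{v}_k-\vv{v}_{k-\ell})-\vv{g}_K^T\vv{w}_K .
\end{align*}
The last term is at most $\alpha\bar g^2$. For $k<\ell$, the summand is $\vv{g}_k^T\vv{v}_k\le\Phi_k+\bar g^2/2$. For $k\ge\ell$, Lemma~\ref{lem:vel} bounds it by $\Phi_k-\Phi_{k-\ell}+(2\bar gN_k/n)^2$, where $N_k$ is the total number of rings in slots $k-\ell+1,\dots,k$. The $\Phi$ terms telescope to at most $\ell\bar g^2/2$.

Write $N_k=\sum_uN_{u,k}$, so that $\E N_{u,k}\le\ell/\tau$. Each ring of clock $u$ in the window after the first needs an interval of length at most $\ell-1$, which has probability at most $1/2$. Hence $\Prob(N_{u,k}\ge j)\le2^{1-j}\ell/\tau$, and
$\E N_{u,k}^2\le\sum_{j\ge1}(2j-1)2^{1-j}\ell/\tau=6\ell/\tau$. By independence,
\begin{equation}\label{eq:count}
\E(N_k/n)^2\le\ell^2/\tau^2+6\ell/(n\tau).
\end{equation}
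Collecting terms,
\begin{align}
&-\E\sum_{k<K}(\vv{g}_{k+1}-\vv{g}_k)^T\vv{w}_k\notag\\
&\qquad\le2\alpha\bar g^2+K\alpha\bar g^2\Big(\frac{4\ell}{\tau^2}+\frac{24}{n\tau}\Big).\label{eq:queues}
\end{align}
Substituting into \eqref{eq:agents} completes the proof.

\subsection*{Proof of Theorem \ref{th:lower}}
Let $c=\alpha\tau/(20n)$, and let every element of $\lam^\star$ equal $3c$. Agent $u$ has actions $x\in\{\pm1,\pm\frac12\}$. Its vector $\vv{g}_u(x)$ is $x$ times the $u$'th unit vector, and $f_u(x)=c\1\{|x|=1\}-3cx$. An equal mixture of $\pm\frac12$ is feasible with cost $0=q(\lam^\star)$, so $f^\star=0$. Call the actions $\pm1$ expensive. By \eqref{eq:errlow}, $\Err_K$ is at least $c$ times the fraction of agent-slots spent on expensive actions.

A cheap action is selected only if $|\lambda^{(u)}-3c|\le2c$. Suppose two consecutive selections are cheap. Between them $\lambda^{(u)}$ moves monotonically at speed $\alpha/(2n)$, without reaching zero, over a distance of at most $4c$. The interval between them is therefore at most $8cn/\alpha<\tau/2$.

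So whenever two consecutive intervals both have length at least $\tau/2$, one of them is spent on an expensive action. This happens with probability at least $1/4$, since $p_u\le1/\tau$. Each interval belongs to at most two such pairs. By the law of large numbers, the long-run expensive fraction is at least $\tau/(16\tau_u)$.

Finally, $\tau_u/(\chi\tau^2)\le\sum_a\kappa_u(a)S_u(a)=p_u(1)\le1/\tau$, so $\tau_u\le\chi\tau$. Fatou's lemma gives the result.

\subsection*{Proof of Theorem \ref{th:inst}}
Let $L_k=f_k+\lam_k^T\vv{g}_k=q(\lam_k)+G_k$. Since $\epsilon=0$,
\[
L_{k+1}-L_k=\alpha\vv{v}_k^T\vv{g}_k-\frac1n\sum_{u\text{ rings at }k+1}G_u(x_{u,k},\lam_{k+1}).
\]
As $\rho_u\le1/\tau$, the subtracted term has mean at most $(\E G_k+2\alpha\bar g^2)/\tau$. Also $L_K-L_0\le f^\star-q(\lam_0)+G_K$. The gap of agent $u$ at time $K$ is at most $\Delta+2\alpha\bar g^2\min\{a_{u,K},K\}$, so $\E G_K=o(K)$.

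Sum over $k<K$, apply Theorem~\ref{th:main} with $\ell=1$, and use $\vv{v}_k^T\vv{g}_k\ge\|[\vv{g}_k]^+\|^2$. This proves the first bound. For the second, note that $f^\star-f_k\le\|\lam^\star\|\,\|[\vv{g}_k]^+\|$, and so
\[
|f_k-f^\star|\le f_k-f^\star+2\|\lam^\star\|\,\|[\vv{g}_k]^+\| .
\]
Average over $k$, and use \eqref{eq:limit} and the Cauchy--Schwarz inequality.

\subsection{Characterisation}
Write $\bar T=\E T$, and let $A$ have density $\Prob(T>t)/\bar T$ on $t>0$. Then $\E A<\infty$. If $T_u$ is distributed as $\lceil\theta T\rceil$, then $\Prob(a_{u,k}=a)=\Prob(T>a/\theta)/\E\lceil\theta T\rceil$. Thus $a_{u,k}/\theta$ converges to $A$ in distribution, and its mean converges to $\E A$, as $\theta\to\infty$. Throughout, $K=\lceil H\tau\rceil$.

\subsection*{Proof of Theorem \ref{th:free}(i)}
Let $p$ be the density of $T$. We may take $\bar g=M$ and $\Delta=2M+2M^2$. Put $y_{u,k}=G_u(x_{u,k},\lam_{k+1})$ and
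\[
Y_u(a)=\frac1K\sum_{k<K}\E\big[y_{u,k}\1\{a_{u,k}=a\}\big].
\]
By Lemma~\ref{lem:gap}, it suffices to show that $\frac1n\sum_u\sum_aY_u(a)$ vanishes in the limit. The mass functions $p_u$ are nonincreasing, so $\kappa_u\ge0$. Apply Lemma~\ref{lem:diss} with $\ell=1$, $\epsilon=0$ and $\tau\bar T\min\Sigma$ in place of $\tau$. This gives
\begin{equation}\label{eq:small}
\frac{\tau^2}n\sum_u\sum_a\kappa_u(a)Y_u(a)=O\Big(\frac1H+\frac1\tau+\frac1n\Big).
\end{equation}
Fix $\eta>0$ and an integer $I\ge2$ with $I\eta<t_{\max}$. For agent $u$, let $\theta=s_u\tau$, $b=\lfloor\eta\theta\rfloor$ and $B_i=\{ib,\dots,(i+1)b-1\}$.

First consider ages outside $[b,Ib)$. We have
\[
y_{u,k}\le2M^2(a_{u,k}+1)/\tau+\Delta\1\{a_{u,k}\ge k\},
\]
and $\sum_{k\ge0}\Prob(a_{u,k}\ge k)=O(\tau)$. As $\tau\to\infty$, these ages therefore contribute to $\sum_aY_u(a)$ at most
\begin{equation}\label{eq:tail}
2M^2s_u\E\big[A\1\{A\notin[\eta,I\eta)\}\big]+O(1/H)+o(1).
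\end{equation}

Now let $a\in B_i$ with $1\le i<I$, and let $a_i$ minimise $Y_u$ on $B_{i-1}$. If $a_{u,k}=a$ and $k\ge2b$, then at time $k'=k-(a-a_i)$ the agent had age $a_i$ and held the same action. Hence $y_{u,k}\le y_{u,k'}+4M^2b/\tau$. For $k<2b$ we use $y_{u,k}\le\Delta+4M^2b/\tau$. Summing,
\begin{equation}\label{eq:mid}
\sum_{a=b}^{Ib-1}Y_u(a)\le b\sum_{i=1}^{I-1}Y_u(a_i)+4M^2s_u\eta+O(1/H).
\end{equation}
Since $S_u\le1$ and $p(j/\theta)\le\theta p_u(j)\le p((j-1)/\theta)$, for large $\tau$ we have
\[
\sum_{a\in B_{i-1}}\kappa_u(a)\ge p_u((i-1)b+1)-p_u(ib+1)\ge c_0/\theta ,
\]
where $c_0=\min_{1\le i<I}\big[p((i-\frac23)\eta)-p((i-\frac13)\eta)\big]>0$. By the minimality of $Y_u(a_i)$, the first term on the right of \eqref{eq:mid} is at most $(b\theta/c_0)\sum_a\kappa_u(a)Y_u(a)$. Its average over $u$ vanishes in the limit by \eqref{eq:small}.

All these estimates are uniform over the class in Definition~\ref{def:free}. Letting $\eta\to0$ and $I\eta\to t_{\max}$ removes the remaining terms in \eqref{eq:tail} and \eqref{eq:mid}.

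\subsection*{Proof of Theorem \ref{th:free}(ii)}
We construct a periodic orbit of the large-population dynamics. Fast agents feed energy into the oscillation, and slow agents provide the restoring force.

\emph{Step 1: gap profiles.} For $\omega>0$ and $\vv{b}=(b_1,\dots,b_J)\in\mathbb C^J$, let
\[
d_{\vv{b}}(t)=\sum_{j=1}^J\mathrm{Re}\big[b_j(1-e^{-ij\omega t})\big],\quad \Pi(\vv{b})=\sum_{j=1}^Jj\,\mathrm{Im}\,b_j .
\]
Every real trigonometric polynomial of degree at most $J$ and period $\Lambda=2\pi/\omega$ that vanishes at zero has this form. We have $d_{\vv{b}}'(t)=-\omega\sum_jj\,\mathrm{Im}(b_je^{-ij\omega t})$.

If $\Pi(\vv{b})=0$, then $d_{\vv{b}}$ has a double zero at the origin. Thus $d_{\vv{b}}(t)=(1-\cos\omega t)h_{\vv{b}}(t)$, for a trigonometric polynomial $h_{\vv{b}}$ that is real-linear in $\vv{b}$. Call $\vv{b}$ \emph{admissible} if $\Pi(\vv{b})=0$ and $h_{\vv{b}}>0$ everywhere. The admissible vectors form a convex cone that is open in $\ker\Pi$. It contains every vector with positive real entries.

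We claim that, for some $\omega$ and $J$, there are admissible $\vv{b}^-$ and $\vv{b}^+$ with
\begin{equation}\label{eq:signs}
\E d'_{\vv{b}^-}(T)<0<\E d'_{\vv{b}^+}(T).
\end{equation}
Suppose that $\E F'(T)\ge0$ for every smooth $F\ge0$ with compact support in $(0,\infty)$. Then the distributional derivative of the law of $T$ is nonpositive, and $T$ has a nonincreasing density. This is excluded, so some such function $F_-$ has $\E F_-'(T)<0$. Likewise some $F_+$ has $\E F_+'(T)>0$, since no probability density on $(0,\infty)$ is nondecreasing.

Take $\Lambda$ beyond both supports and extend $F_\pm$ periodically. This changes $\E F'_\pm(T)$ by at most $\|F'_\pm\|_\infty\Prob(T>\Lambda)$, so the signs persist for large $\Lambda$. The functions $F_\pm(t)/(1-\cos\omega t)$ are smooth, periodic and nonnegative. Their Fej\'er means, plus a small positive constant, approximate them in $C^1$ by positive trigonometric polynomials. Multiplying back by $1-\cos\omega t$ proves \eqref{eq:signs}.

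\emph{Step 2: balancing the orbit.} Let $\varphi(\xi)=\E e^{-i\xi T}$. For $s_1,\dots,s_N>0$, put
\[
z=\frac1N\sum_l\frac1{s_l},\qquad z_j=\frac1N\sum_l\frac{1-\varphi(j\omega s_l)}{s_l}.
\]
The ratios $z_j/z$, $j\le J$, can all be made arbitrarily close to $1$. To see this, note that $\int_1^2\varphi(j\omega Ss)\,ds/s\to0$ as $S\to\infty$, by the Riemann--Lebesgue lemma and dominated convergence. Then take $s_l=S(1+l/N)$ with $N$ large.

We will find admissible $\vv{b}$ and $\tilde{\vv{b}}$ such that
\begin{equation}\label{eq:balance}
\tfrac12(1-\varphi(j\omega))b_j+\tfrac12z_j\tilde b_j=\bar Tj^2\omega^2,\qquad j\le J .
\end{equation}
Choose an open neighbourhood $O\subset\mathbb C^J$ of the vector $(2\bar Tj^2\omega^2)_j$ such that every point of $O\cap\ker\Pi$ is admissible. For $\beta\in[0,1]$, let
\begin{align*}
\vv{b}(\beta)&=\delta\big((1-\beta)\vv{b}^-+\beta\vv{b}^+\big),\\
\hat b_j(\beta)&=2\bar Tj^2\omega^2-(1-\varphi(j\omega))b_j(\beta).
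\end{align*}
Fix $\delta>0$ so small that $\hat{\vv{b}}(\beta)\in O$ for all $\beta$. Since $\Pi(\vv{b}(\beta))=0$,
\[
\Pi(\hat{\vv{b}}(\beta))=\sum_jj\,\mathrm{Im}\big(\varphi(j\omega)b_j(\beta)\big)=-\E d'_{\vv{b}(\beta)}(T)/\omega .
\]
By \eqref{eq:signs}, this has opposite signs at $\beta=0$ and $\beta=1$.

Set $\tilde b_j(\beta)=\hat b_j(\beta)/z_j$, so that \eqref{eq:balance} holds. If the ratios $z_j/z$ are close enough to $1$, then $z\tilde{\vv{b}}(\beta)\in O$ for all $\beta$, and $\Pi(z\tilde{\vv{b}}(\beta))$ still changes sign. At a zero of this continuous function, both $\vv{b}(\beta)$ and $\tilde{\vv{b}}(\beta)$ are admissible. Fix these two vectors.

\emph{Step 3: the problem.} Let $m=2J$ and identify $\R^m$ with $\mathbb C^J$. Let every real coordinate of $\lam^\star$ equal $2$, let $r=\|\lam^\star\|+1$, and put $\vv{y}(t)=(e^{ij\omega t})_j$.

Up to rounding, half of the agents have $s_u=1$ and use the vector $\vv{b}$. The others are divided equally among $s_1,\dots,s_N$ and use $\tilde{\vv{b}}$. For an agent using $\vv{b}$, define on the circle $\R/\Lambda\mathbb Z$
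\[
\vv{g}_u(x)=-(b_je^{ij\omega x})_j,\qquad f_u(x)=-\lam^{\star T}\vv{g}_u(x),
\]
and similarly for $\tilde{\vv{b}}$. Then
\begin{equation}\label{eq:profile}
L_u(x,\lam^\star+\vv{y}(t))=d_{\vv{b}}(t-x)-\sum_j\mathrm{Re}\,b_j .
\end{equation}
The sum $\sum_j\mathrm{Re}\,b_j$ is the mean of $d_{\vv{b}}$, so it is positive. Let $2c$ be the smaller of this sum and the corresponding one for $\tilde{\vv{b}}$.

The action set consists of $\lceil\tau\rceil$ equally spaced points of the circle, together with a null action that has $\vv{g}_u=\vv{0}$ and $f_u=-c$. As in the round-robin example, $f^\star=q(\lam^\star)=-c$. By \eqref{eq:errlow}, $\Err_K\ge c$ whenever no null action is used before slot $K$. All the data are bounded independently of $n$ and $\tau$.

Let $\lam_0=\lam^\star+\vv{y}(0)$, and let $x_{u,0}$ be the grid point nearest to $-a_{u,0}/\tau$.

\emph{Step 4: following the orbit.} We first show that there are constants $e_0\in(0,\frac12]$ and $C$ with the following property for large $\tau$. If $\|\lam-\lam^\star-\vv{y}(t)\|\le e\le e_0$, then every best action $x$ at $\lam$ is non-null and
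\begin{equation}\label{eq:lip}
\|\vv{g}_u(x)-\vv{g}_u(t)\|\le C(e+1/\tau).
\end{equation}
Let $x'$ be the grid point nearest to $t$. By \eqref{eq:profile}, $L_u(x',\lam)\le-2c+O(e+\tau^{-2})<-c$, which excludes the null action. Comparing $x$ with $x'$ gives
$d_{\vv{b}}(t-x)\le d_{\vv{b}}(t-x')+e\|\vv{g}_u(x)-\vv{g}_u(x')\|$.
By admissibility, $d_{\vv{b}}(t-x)$ is bounded above and below by positive multiples of the squared distance between $t$ and $x$ on the circle. As $\vv{g}_u$ is Lipschitz, this distance is $O(e+1/\tau)$, which proves \eqref{eq:lip}.

Define the ideal input
$\vv{g}^\circ_k=\frac1n\sum_u\vv{g}_u((k-a_{u,k})/\tau)$.
By independence of the clocks, $\E\|\vv{g}^\circ_k-\E\vv{g}^\circ_k\|\le\bar g/\sqrt n$. Moreover,
\[
\E e^{-ij\omega sA}=\frac{1-\varphi(j\omega s)}{ij\omega s\bar T}.
\]
By \eqref{eq:balance}, the $j$'th element of $\E\vv{g}^\circ_k$ is therefore $ij\omega e^{ij\omega k/\tau}+o(1)$, uniformly in $k$, as $n,\tau\to\infty$. That is, $\E\vv{g}^\circ_k=\vv{y}'(k/\tau)+o(1)$. For fixed $H$ it follows that
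\[
\zeta:=\sum_{k<K}\big\|\vv{g}^\circ_k/\tau-\vv{y}((k+1)/\tau)+\vv{y}(k/\tau)\big\|
\]
satisfies $\E\zeta\to0$.

Let $e_k=\max_{0\le j\le k}\|\lam_j-\lam^\star-\vv{y}(j/\tau)\|$. While $e_k\le e_0$, all multipliers are at least $\frac12$, so for large $\tau$ the projection in \eqref{eq:queue} is inactive. By \eqref{eq:lip} and the choice of initial actions, we also have $\|\vv{g}_k-\vv{g}^\circ_k\|\le C(e_k+1/\tau)$, after increasing $C$ if necessary. Hence
\[
e_{k+1}\le\zeta+\frac{C(H+1)}\tau+\frac C\tau\sum_{j\le k}e_j .
\]
By the discrete Gronwall inequality, $e_K\le e_0$ whenever $(\zeta+C(H+1)/\tau)\exp(C(H+1))\le e_0$. This event has probability tending to one, and on it no null action is used. Since $\Err_K\ge0$ always, $\liminf\E\Err_K\ge c$.

\subsection*{Proof of Theorem \ref{th:free}(iii) and the Closure Statement}
Take $J=1$ and $\omega=\pi/\bar T$. By symmetry, $0<T<2\bar T$ almost surely and $\varphi(\omega)=-\E\cos(\omega(T-\bar T))$. This is real and less than $1$. Thus $b_1=\bar T\omega^2/(1-\varphi(\omega))$ is positive, and so admissible. Give all agents this vector and $s_u=1$. The identity $(1-\varphi(\omega))b_1=\bar T\omega^2$ replaces \eqref{eq:balance}, and Steps 3 and 4 apply unchanged.

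A law on $(0,\infty)$ has a nonincreasing density exactly when its distribution function is concave there. This property passes to weak limits, so by (ii) it holds on the closure of the set of free laws. Conversely, a nonincreasing density $p$ is the limit as $\eta\to0$ of the densities $(1-\eta)p(t)+\eta e^{-t}$, which are free by (i).

\subsection{Random Arrivals: Proof of Theorem \ref{th:noise}}
Include $\vv{\xi}_k$ in $\F_k$, and define $G_k$, $\Gamma_{u,k}$ and $W_k$ using $\vv{\mu}$ in place of $\lam$. The proof of Lemma~\ref{lem:gap} now gives
\[
\E\Err_K\le\frac{(\|\lam_0\|+r)^2}{2\alpha K}+\frac{r\sigma}{\sqrt K}+\frac\alpha2(\bar g^2+\sigma^2)+\E G^\diamond_K ,
\]
because $\E\vv{\mu}_k^T\vv{\xi}_k=\E\vv{g}_k^T\vv{\xi}_k=0$ and $\E\|\vv{\xi}^\diamond_K\|\le\sigma/\sqrt K$.

We have $\E\|\vv{\mu}_{k+1}-\vv{\mu}_k\|\le\alpha(\bar g+\sigma)$. So replacing $G_u(x_{u,k},\vv{\mu}_k)$ by $\Gamma_{u,k+1}(x_{u,k})$ costs at most $2\alpha\bar g(\bar g+\sigma)\ell$ in expectation, and in \eqref{eq:reset} we have $\E Z_k\le\alpha\bar g(\bar g+\sigma)\ell$. Since $\rho_u\le1/\tau$, Step 1 of the proof of Lemma~\ref{lem:diss} yields \eqref{eq:agents} with $\epsilon=0$, with $\bar g(\bar g+\sigma)$ in place of $\bar g^2$, and with $\vv{w}_k$ formed from $\vv{\mu}$.

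Let $\lam_k$ be the noise-free queue \eqref{eq:queue} driven by the same $\vv{g}_k$. Bound \eqref{eq:queues} applies to it. Put $\vv{\delta}_k=\vv{\mu}_k-\lam_k$, which is zero for $k\le0$. Since $\E[\|\vv{g}_{k+1}-\vv{g}_k\|\mid\F_k]\le2\bar g/\tau$, forming $\vv{w}_k$ from $\vv{\mu}$ adds to \eqref{eq:queues} at most
\begin{equation}\label{eq:extra}
\frac{2\bar g}{\tau\ell}\sum_{k<K}\E\|\vv{\delta}_{k+1}-\vv{\delta}_{k+1-\ell}\|_1 .
\end{equation}

Consider queue $i$ over the window from $\max\{k+1-\ell,0\}$ to $k+1$. Without noise, its final value is a nondecreasing, $1$-Lipschitz function of its initial value. By the queue continuity lemma \cite[Lemma~4]{vl}, two queues with the same initial value differ by at most twice the largest absolute partial sum of the differences of their increments. Hence
\[
\delta^{(i)}_{k+1}=\vartheta\,\delta^{(i)}_{k+1-\ell}+e,\qquad\vartheta\in[0,1],
\]
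where, by Doob's inequality, $\E|e|\le4\alpha\sigma_i\sqrt\ell$ with $\sigma_i^2=\E(\xi^{(i)}_0)^2$. It follows that
\[
|\delta^{(i)}_{k+1}-\delta^{(i)}_{k+1-\ell}|\le|\delta^{(i)}_{k+1-\ell}|-|\delta^{(i)}_{k+1}|+2|e| .
\]
The first two terms on the right have a nonpositive sum over $k<K$. As $\sum_i\sigma_i\le\sigma\sqrt m$, quantity \eqref{eq:extra} is at most $16K\alpha\bar g\sigma\sqrt m/(\tau\sqrt\ell)$. Using $\kappa_u\ge1/(\chi\tau^2)$ and letting $K\to\infty$ gives the stated bound.

\begin{thebibliography}{99}
\bibitem{vl} V. Valls and D. J. Leith, ``Descent with approximate multipliers is enough: Generalising max-weight,'' arXiv:1511.02517, 2015.
\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
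\bibitem{no} A. Nedi\'c and A. Ozdaglar, ``Approximate primal solutions and rate analysis for dual subgradient methods,'' \emph{SIAM J. Optim.}, vol.~19, 2009.
\bibitem{ll} S. H. Low and D. E. Lapsley, ``Optimization flow control I: Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, 1999.
\bibitem{nbb} A. Nedi\'c, D. P. Bertsekas and V. S. Borkar, ``Distributed asynchronous incremental subgradient methods,'' \emph{Studies in Computational Mathematics}, vol.~8, 2001.
\bibitem{mbew} K. Mishchenko, F. Bach, M. Even and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{bhg} D. Blatt, A. O. Hero and H. Gauchman, ``A convergent incremental gradient method with a constant step size,'' \emph{SIAM J. Optim.}, vol.~18, 2007.
\bibitem{sag} M. Schmidt, N. Le Roux and F. Bach, ``Minimizing finite sums with the stochastic average gradient,'' \emph{Math. Program.}, vol.~162, 2017.
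\bibitem{zdg} H. Zhang, Y.-H. Dai and L. Guo, ``Linear convergence of random dual coordinate incremental aggregated gradient methods,'' arXiv:2008.13080, 2020.
\bibitem{finito} A. Defazio, T. Caetano and J. Domke, ``Finito: A faster, permutable incremental gradient method for big data problems,'' in \emph{Proc. ICML}, 2014.
\bibitem{lz} G. Lan and Y. Zhou, ``An optimal randomized incremental gradient method,'' \emph{Math. Program.}, vol.~171, 2018.
\bibitem{hs} J. Hofbauer and S. Sorin, ``Best response dynamics for continuous zero-sum games,'' \emph{Discrete Contin. Dyn. Syst. B}, vol.~6, 2006.
\bibitem{fs} M. J. Fox and J. S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, 2013.
\bibitem{kma} S. Kara, N. C. Martins and M. Arcak, ``Population games with Erlang clocks: Convergence to Nash equilibria for pairwise comparison dynamics,'' arXiv:2204.00593, 2022.
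\bibitem{ln} J. J. Levin and J. A. Nohel, ``On a nonlinear delay equation,'' \emph{J. Math. Anal. Appl.}, vol.~8, 1964.
\bibitem{fp} D. Feijer and F. Paganini, ``Stability of primal--dual gradient dynamics and applications to network optimization,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{gtd} B. Goujaud, A. Taylor and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{ks} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities,'' \emph{IEEE Trans. Autom. Control}, 2024.
\bibitem{fj} S. Floyd and V. Jacobson, ``The synchronization of periodic routing messages,'' \emph{IEEE/ACM Trans. Netw.}, vol.~2, 1994.
\end{thebibliography}

\end{document}
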